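# Harmonic Interpolation for $H(\mathrm{curl})$ in Algebraic Multigrid: Uniform V-Cycle Convergence in Two Dimensions and a Density Barrier in Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the refinement-based algebraic multigrid method of Shen, Brannick, Falgout, Kahl, and Schroder for the curl–curl equation with a constant mass shift. The discretization uses lowest-order edge elements on uniformly refined simplicial meshes of a simply connected Lipschitz polytope with connected boundary. In two dimensions, we prove that the V(1,1)-cycle, with Schwarz blocks at both interior and boundary vertices, contracts at a rate independent of the number of levels, the shift, and the curl–curl coefficient. That coefficient may take an arbitrary positive value on every element of the finest mesh. No smoothing or regularity assumption is made. The proof also covers $H(\mathrm{div})$ in three dimensions when coarse-element interiors are added as blocks. For $H(\mathrm{curl})$ in three dimensions, we construct a two-valued coefficient for which every energy-stable right inverse of the refinement-based restriction is dense: with $n$ unknowns, it has $\Omega(n^2)$ nonzeros once the smaller coefficient value and the shift are $O(n^{-2})$.

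**Key words.** algebraic multigrid, V-cycle, $H(\mathrm{curl})$, coefficient jumps, harmonic extension

## 1. Introduction

An algebraic multigrid (AMG) method for a sparse positive definite system
$$Au=f,\qquad A\in\mathbb R^{n\times n},$$
builds its interpolation from the entries of $A$. The purpose, which goes back at least to [1], is to let the coarse spaces follow a coefficient that the coarse meshes do not resolve. The analysis of such methods usually stops at two levels, because the later Galerkin matrices are no longer standard finite element matrices.

For $H(\mathrm{curl})$ and $H(\mathrm{div})$ problems with constant coefficients, geometric multigrid converges uniformly with hybrid or vertex-patch smoothers [2, 8, 10]. This theory does not give bounds that are robust to large coefficient variation, as noted in [10]. The auxiliary-space preconditioner [9] has been analyzed for jumps across a fixed subdomain partition [11]. Napov and Perrussel [15] prove two-level AMG bounds that allow jumps, for the problem without a mass term. Kraus et al. [13], who place the weight in the mass term, discuss the lack of multilevel theory for jumps not aligned with the coarsest mesh.

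Interpolation by local harmonic extension was used by Schöberl [16] for parameter-dependent problems and by Jones and Lee [12] for Maxwell's equations. The algebraic multilevel iteration of Tomar [18] also eliminates interior unknowns and aggregates the others. Its analysis is for constant coefficients and uses a stabilized cycle.

The closest work is that of Shen, Brannick, Falgout, Kahl, and Schroder [17]. Within the generalized AMG framework [6], they take circulations along coarse edges as coarse variables $Ru$ and extend them harmonically. They prove that the resulting interpolation $P$ satisfies $RP=I$ and that $\|PR\|_A$ is bounded independently of the curl–curl coefficient. This gives a two-grid bound on the finest level, conditional on an assumption about the smoother. Their work leaves two questions. Their two-dimensional V-cycle is robust in experiments, but there is no multilevel theorem. Their three-dimensional interpolation is dense, and they propose to find sparse approximations that retain its stability.

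We answer both questions for the refinement-based coarse variables, with a constant shift and uniformly refined simplicial meshes.

In two dimensions, the V(1,1)-cycle converges uniformly over all positive elementwise coefficients and all numbers of levels (Theorem 4.3). The smoother must include the blocks of boundary vertices, and we show that this requirement cannot be dropped. We know of no earlier V-cycle bound for this problem that leaves the coefficient unrestricted on the finest mesh. With one additional family of blocks, the theorem also holds for $H(\mathrm{div})$ in three dimensions.

For $H(\mathrm{curl})$ in three dimensions, sparse interpolation with this stability does not exist in general. For a suitable coefficient, $RP=I$ and a bound on $\|PR\|_A$ force $\Omega(n^{4/3})$ nonzeros at a fixed shift, and $\Omega(n^2)$ nonzeros at a small shift (Theorem 5.1).

The convergence proof does not pass through two-grid estimates or a commuting relation. We describe the Galerkin element matrices by effective resistances and show that their departure from a simple model obeys a Carleson packing condition. We then decompose a field into flow paths and transport its divergence to the coarse levels by a Markov chain.

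Section 2 defines the method and gives a convergence criterion. Section 3 studies the coarse matrices, and Section 4 proves V-cycle convergence. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Background

### 2.1. The Model Problems

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, simply connected Lipschitz polytope with connected boundary. Let $\mathcal T_0$ be a conforming simplicial mesh, and let $\mathcal T_1,\dots,\mathcal T_L$, $L\ge1$, be its uniform refinements, obtained by Bey's rule [4] if $d=3$. Each element has $2^d$ children of equal volume. Put $h_j=2^{-j}h_0$, where $h_0$ is the mesh size of $\mathcal T_0$. Throughout, $C$ and the constants in $\lesssim$ and $\simeq$ depend only on $\Omega$ and $\mathcal T_0$. Unmarked norms and inner products of functions are those of $L^2$, and $\xi$ denotes position.

We consider
$$\nabla\times(\mu\,\nabla\times u)+\beta_0u=f\ \text{ in }\Omega,\qquad u\times\mathbf n=0\ \text{ on }\partial\Omega, \tag{2.1}$$
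discretized by lowest-order Nédélec elements on $\mathcal T_L$. Here $\beta_0>0$ is constant, and $\mu>0$ is constant on each element of $\mathcal T_L$.

For $d=2$, rotation through a right angle turns edge elements into Raviart–Thomas elements without changing any matrix. Dividing by $\beta_0$ only rescales $\mu$. In Sections 2–4 we therefore study, for $d\in\{2,3\}$,
$$a(u,v)=(u,v)+(\mu\operatorname{div}u,\operatorname{div}v),\qquad u,v\in X_L, \tag{2.2}$$
where $X_j\subset H_0(\mathrm{div})$ is the lowest-order Raviart–Thomas space on $\mathcal T_j$. The degrees of freedom are the fluxes through faces, which are edges when $d=2$. We abbreviate $a(u,u)$ to $a(u)$, and likewise for other forms.

### 2.2. The Refinement-based Method

For $T\in\mathcal T_{j-1}$, let $B_T$ consist of the fields in $X_j$ supported in $T$. Starting from $a_L=a$, define $P_j:X_{j-1}\to X_j$ and $a_{j-1}$ by
$$P_jx=\operatorname*{argmin}_{v\in x+\bigoplus_TB_T}a_j(v),\qquad a_{j-1}(x,x')=a_j(P_jx,P_jx').$$
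Thus $P_j$ divides each coarse flux equally among the subfaces and extends harmonically. For $d=2$ it is the interpolation $P_{\rm app}$ of [17], up to a factor $\sqrt2$ that does not affect the iteration.

A *patch* $\omega$ on level $j\ge1$ is the union of the elements of $\mathcal T_j$ containing a given vertex. Boundary vertices are included. For $d=3$, the elements of $\mathcal T_{j-1}$ also count as patches. Let $X_j(\omega)$ consist of the fields in $X_j$ supported in $\omega$. Two distinct elements of $\mathcal T_j$ are *linked* if they lie in a common patch. Patches are connected through faces, and siblings are always linked.

As in [17], the pre-smoother is one multiplicative Schwarz sweep over the spaces $X_j(\omega)$, followed by one $\ell_1$-Jacobi step. The patches may be taken in any order, and the Jacobi step may be omitted. The post-smoother is the adjoint, and level $0$ is solved exactly. We write $E_V$ for the error propagator of this V-cycle.

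### 2.3. A Convergence Criterion

For $j\ge1$ and $v\in X_j$, set
$$\|v\|_{j,+}^2=\inf_{\substack{v=\sum v_\omega\\ v_\omega\in X_j(\omega)}}\sum_\omega a_j(v_\omega),\qquad \|v\|_{j,-}^2=\sum_\omega\ \sup_{0\ne w\in X_j(\omega)}\frac{a_j(v,w)^2}{a_j(w)}.$$
On level $0$, both squared norms are defined as $a_0(v)$. The Cauchy–Schwarz inequality and finite overlap give $a_j(x,v)\le\|x\|_{j,-}\|v\|_{j,+}$ and $\|v\|_{j,-}^2\lesssim a_j(v)\lesssim\|v\|_{j,+}^2$. The next lemma is a form of the Xu–Zikatanov estimate [19].

**Lemma 2.1.** *Suppose that for each $u\in X_L$ there are $u_j\in X_j$ with*
$$\|u-u_L\|_{L,+}^2+a_0(u_0)+\sum_{j=1}^L\Big(\|u_j-P_ju_{j-1}\|_{j,+}^2+\|u_j\|_{j,-}^2\Big)\lesssim a(u). \tag{2.3}$$
*Then $\|E_V\|_a\le1-1/C$.*

*Proof.* If pre-smoothing changes an error $e\in X_j$ to $e-t$, then
$$\|e\|_{j,-}^2+\|t\|_{j,+}^2\lesssim a_j(e)-a_j(e-t). \tag{2.4}$$
Indeed, the Schwarz corrections $t_\omega$ reduce the energy by $\sum a_j(t_\omega)$. The projection of $e$ onto $X_j(\omega)$ is $t_\omega$ plus the projections of the boundedly many earlier corrections that overlap $\omega$. This proves (2.4) for the sweep. Let $A_j$ be the matrix of $a_j$ and $D$ its $\ell_1$ diagonal. Then $D\succeq A_j$ and $D\succeq\operatorname{diag}A_j$. A Jacobi correction $t'$ therefore reduces the energy by $t'^T(2D-A_j)t'\ge t'^TDt'\gtrsim\|t'\|_{j,+}^2$, and (2.4) follows.

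Identify $X_j$ with its image under $P_L\cdots P_{j+1}$. Start the downward half of the cycle with error $u$. Let $e_j$ be the error on arrival at level $j$, and let $t_j$ be the correction there. Let $Fu$ be the error after the coarsest solve, so that $E_V=F^*F$. Put $v_0=u_0$, $v_j=u_j-u_{j-1}$ for $0<j<L$, and $v_L=u-u_{L-1}$. Since $u=e_j+\sum_{k>j}t_k$,
$$a(u)=\sum_{j=0}^La(e_j,v_j)+\sum_{k=1}^La(t_k,u_{k-1}).$$
Moreover, $\|u_{k-1}\|_{k,-}\lesssim\|u_k\|_{k,-}+\|u_k-u_{k-1}\|_{k,+}$. Apply (2.4) to the projection of $e_j$ onto level $j$, and use (2.3). This yields $a(u)\lesssim(a(u)-a(Fu))^{1/2}a(u)^{1/2}$. Hence $\|E_V\|_a=\|F\|_a^2\le1-1/C$. ∎

### 2.4. Standard Tools

Let $Q_k$ take elementwise means on $\mathcal T_k$. Let $\psi$ be piecewise affine on $\mathcal T_l$, $l\ge k$, and belong to $H^1$ or $H(\mathrm{curl})$. If $\partial\psi$ is its gradient or curl, integration by parts and an inverse estimate give
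$$\|Q_k\partial\psi\|_T\lesssim2^{-(l-k)/2}h_l^{-1}\|\psi\|_T,\qquad T\in\mathcal T_k. \tag{2.5}$$

Every divergence-free $z\in X_L$ has a decomposition
$$z=\sum_{j=0}^L\operatorname{curl}\psi_j,\qquad\sum_jh_j^{-2}\|\psi_j\|^2\lesssim\|z\|^2, \tag{2.6}$$
where $\psi_j$ is piecewise affine on $\mathcal T_j$ and lies in $H^1_0$ for $d=2$, or in $H_0(\mathrm{curl})$ for $d=3$. For $d=2$, this is the multilevel splitting of $H_0^1$ finite element functions [5], applied to the stream function. For $d=3$, the discrete regular decomposition [9] gives $z=\operatorname{curl}(\Psi+\tilde v)$ with $\|\Psi\|_{H^1}+h_L^{-1}\|\tilde v\|\lesssim\|z\|$. Here $\Psi\in(H^1_0)^3$ is a nodal field and $\tilde v\in H_0(\mathrm{curl})$ is an edge element field. One then applies [5] to $\Psi$.

We also use the dyadic Carleson embedding theorem, a consequence of Doob's maximal inequality. Let $T$ and $Q$ range over the elements of all levels. If $\alpha_T\ge0$ and $\sum_{T\subset Q}\alpha_T\lesssim|Q|$ for every $Q$, then
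$$\sum_T\alpha_T\Big(\frac1{|T|}\int_T|g|\Big)^2\lesssim\|g\|^2. \tag{2.7}$$

## 3. Coarse-level Element Matrices

The form $a_j$ is a sum of element forms $E_T$ on the local spaces $RT(T)$, $T\in\mathcal T_j$. Let $a_T$ be (2.2) integrated over $T$. Then $E_T=a_T$ on level $L$, and otherwise
$$E_T(x)=\min_{b\in B_T}\sum_{S\text{ child of }T}E_S(x+b).$$
Let $W_T$ be the sum of the spaces $B_S$ over $T$ and its descendants, and let $H_Tx$ minimize $a_T$ on $x+W_T$. Unwinding the recursion gives
$$E_T(x,x')=a_T(H_Tx,H_Tx')=a_T(H_Tx,x'). \tag{3.1}$$
In particular, $E_T(z)\le\|z\|_T^2$ for constant $z$.

Let $\xi_T$ be the barycenter of $T\in\mathcal T_j$, and put
$$q_T(x)=\int_T\operatorname{div}x,\qquad\nu_T=\frac{\xi-\xi_T}{d\,|T|},\qquad\sigma_T=\sigma_j=h_j^{2-d}.$$
Each $x\in RT(T)$ has the $L^2$-orthogonal splitting $x=\bar x+q_T(x)\nu_T$ with $\bar x$ constant, and $\|\nu_T\|_T^2\simeq\sigma_T$. Define the *resistance*, the *relative capacity*, and a model inner product by
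$$\rho_T=\sigma_T+E_T(\nu_T),\qquad\theta_T=\frac{\sigma_T}{\rho_T}\in(0,1),\qquad[x,x']_T=(x,x')_T+\rho_Tq_T(x)q_T(x').$$
We write $[x]_T$ for the associated norm, and $[x]_j^2=\sum_{T\in\mathcal T_j}[x]_T^2$.

For $T\in\mathcal T_{j-1}$, let $\rho_T^\parallel=(\sum_S\rho_S^{-1})^{-1}$, the sum being over its children. Define a model interpolation on $T$ by $\widetilde P_jx=x+q_T(x)b_T$. Here $b_T\in B_T$ is chosen so that $|b_T|\lesssim h_j^{1-d}$ and
$$q_S(\widetilde P_jx)=\frac{\rho_T^\parallel}{\rho_S}\,q_T(x)\quad\text{for every child }S. \tag{3.2}$$
Such a $b_T$ exists because the weights in (3.2) are positive and sum to one.

### 3.1. Effective resistance

The proof of the first lemma compares a capacity with the conductance of a tree, an idea familiar from probabilistic potential theory [3, 14].

**Lemma 3.1.** *For every element $T$,*
$$|E_T(x,x')-[x,x']_T|\lesssim\theta_T^{1/2}[x]_T[x']_T. \tag{3.3}$$
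*There is also a constant $C_1\lesssim1$ such that, whenever $T$ has children,*
$$\rho_T\le\rho_T^\parallel+C_1\sigma_T. \tag{3.4}$$

*Proof.* Let $T\in\mathcal T_j$. Form a network with one resistor $\sigma_S$ for $T$ and for each descendant $S$, each feeding its children in parallel. Ground each finest element $S$ through a further resistor $\mu_S/|S|$. The total resistance is $r_T=\sigma_T+\mu_T/|T|$ if $j=L$, and $r_T=\sigma_T+(\sum_{S\text{ child}}r_S^{-1})^{-1}$ otherwise. A unit voltage produces currents $I_S\ge0$ satisfying
$$\sum_S\sigma_SI_S^2+\sum_{S\text{ finest}}\frac{\mu_S}{|S|}I_S^2=\frac1{r_T},\qquad\sum_{S\subset S'\subset T}\sigma_{S'}I_{S'}+\frac{\mu_S}{|S|}I_S=1\quad(S\text{ finest}).$$

For $S\in\mathcal T_k$, let $\lambda_S$ be the sum of the level-$k$ hat functions at its vertices. Put
$$\chi_k=\sum_{S\in\mathcal T_k,\ S\subset T}\sigma_kI_S\lambda_S,\qquad\chi=\min\Big\{1,\sum_{k=j}^L\chi_k\Big\}.$$
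Then $h_k^{-2}\|\chi_k\|_T^2\lesssim\sum_{S\in\mathcal T_k}\sigma_kI_S^2$. For $l\ge k$, estimate (2.5) applies to $(\nabla\chi_k,\nabla\chi_l)_T=(\nabla\chi_k,Q_k\nabla\chi_l)_T$. On a finest element $S$ we have $0\le1-\chi\le\mu_SI_S/|S|$. These facts give
$$\|\nabla\chi\|_T^2+h_j^{-2}\|\chi\|_T^2+\|\mu^{-1/2}(1-\chi)\|_T^2\lesssim1/r_T.$$

Let $z$ be constant, $p=z\cdot(\xi-\xi_T)$, and $v=H_Tx$. The field $v-x$ has zero normal trace on $\partial T$, and $(p,\operatorname{div}x)_T=0$. By (3.1),
$$E_T(x,z)-(x,z)_T=-(p,\operatorname{div}v)_T=-((1-\chi)p,\operatorname{div}v)_T-(\chi p,\operatorname{div}x)_T+(\nabla(\chi p),v-x)_T.$$
Since $|p|\lesssim h_j|z|\simeq\sigma_T^{1/2}\|z\|_T$, it follows that
$$|E_T(x,z)-(x,z)_T|\lesssim(\sigma_T/r_T)^{1/2}\|z\|_T\big(E_T(x)+\|x\|_T^2\big)^{1/2}. \tag{3.5}$$

We now prove (3.4) and $\rho_T\le C_1r_T$ by induction from level $L$. On that level the latter inequality holds for large $C_1$. Suppose it holds for the children $S$ of $T$. Then (3.5) gives $|E_S(\nu_S,z)|\le C(C_1\sigma_S)^{1/2}\|z\|_S$, with $C$ independent of $C_1$. Use $\widetilde P_{j+1}\nu_T$ as a competitor for $E_T(\nu_T)$. On $S$ it equals $z_S+(\rho_T^\parallel/\rho_S)\nu_S$, where $z_S$ is constant and $\|z_S\|_S^2\lesssim\sigma_T$. Therefore
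$$\rho_T\le\rho_T^\parallel+C(1+C_1^{1/2})\sigma_T\le\rho_T^\parallel+C_1\sigma_T\le C_1r_T,$$
provided $C_1$ was chosen large enough.

We may thus replace $\sigma_T/r_T$ by $\theta_T$ in (3.5). With $q=q_T(x)$ and $q'=q_T(x')$, the difference in (3.3) is
$$\big(E_T(\bar x,\bar x')-(\bar x,\bar x')_T\big)+qE_T(\nu_T,\bar x')+q'E_T(\nu_T,\bar x)-qq'\big(\sigma_T+\|\nu_T\|_T^2\big).$$
Estimate (3.5) and the identity $\sigma_T=\theta_T\rho_T$ bound each term as required. ∎

In particular, $E_T(x)\lesssim[x]_T^2$. Fix $\theta_0\le1/(2C_1)$ so small that $\theta_T\le\theta_0$ implies $\frac12[x]_T^2\le E_T(x)\le2[x]_T^2$. Call $T$ *thin* if $\theta_T\le\theta_0$, and *thick* otherwise. On thick elements, $[x]_T\simeq\|x\|_T$.

Let $\bar\theta_T$ be the mean of $\theta_S$ over the children of $T$. Then $\sigma_T/\rho_T^\parallel=4\bar\theta_T$, so (3.4) reads $\theta_T^{-1}\le(4\bar\theta_T)^{-1}+C_1$. Hence
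$$\theta_S\lesssim\theta_T\ \text{ for every child }S,\qquad\bar\theta_T\le\theta_T/2\ \text{ if }T\text{ is thin}. \tag{3.6}$$

On a thick element, (3.3) gives no lower bound for $E_T$. Instead, $E_T$ is equivalent to its diagonal. Let $f_F(x)$ be the outward flux through a face $F$ of $T$, and let $\phi_F\in RT(T)$ be the dual basis.

**Lemma 3.2.** *If $T$ is thick, then $E_T(x)\simeq\sum_FE_T(\phi_F)f_F(x)^2$.*

*Proof.* The upper bound is the triangle inequality. We show by induction from level $L$ that $E_T(x)\ge c\,E_T(\phi_F)f_F(x)^2$ for each $F$, with one constant $c>0$.

Suppose that $T\in\mathcal T_L$, or that a thin child of $T$ has a face in $F$. Then $E_T(x)\gtrsim\sigma_Tf_F(x)^2$, while $E_T(\phi_F)\lesssim[\phi_F]_T^2\lesssim\sigma_T$. These cases fix $c$.

Otherwise, all $2^{d-1}$ children $S$ with a face $F_S\subset F$ are thick. Each $F_S$ carries the flux $2^{1-d}f_F(x)$, so
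$$E_T(x)\ge c\sum_SE_S(2^{1-d}\phi_{F_S})f_F(x)^2\ge c\,E_T(\phi_F)f_F(x)^2.$$
The last step holds because $\sum_S2^{1-d}\phi_{F_S}$, extended by zero, lies in $\phi_F+B_T$. ∎

### 3.2. Comparison of the interpolations

If $w\in X_j$ is supported in a set $\omega$ of diameter $\lesssim h_j$ and $z$ is constant, integration by parts gives
$$|(z,w)|\lesssim h_j|z|\sum_{S\subset\omega}|q_S(w)|\lesssim\sum_{S\subset\omega}\theta_S^{1/2}\|z\|_S[w]_S, \tag{3.7}$$
where $S$ ranges over $\mathcal T_j$.

**Lemma 3.3.** *For $x\in X_{j-1}$,*
$$\|\widetilde P_jx-P_jx\|_{j,+}^2\lesssim\sum_{T\in\mathcal T_{j-1}}\theta_T[x]_T^2.$$

*Proof.* Fix $T$. On $T$, the difference $b=\widetilde P_jx-P_jx$ is the $a_j$-orthogonal projection of $\widetilde P_jx$ onto $B_T$. We first show that $a_j(b)\lesssim\theta_T[x]_T^2$.

If some child is thick, then $\rho_T^\parallel\lesssim\sigma_T$, and $\theta_T\gtrsim1$ by (3.6). Thus $a_j(b)\lesssim\sum_S[\widetilde P_jx]_S^2\lesssim\|x\|_T^2$, which suffices.

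If all children are thin, then $\rho_T^\parallel\le2E_T(\nu_T)\le2\rho_T$. Hence $\sum_S[\widetilde P_jx]_S^2\lesssim[x]_T^2$. By (3.2) and $\sum_Sq_S(b)=0$,
$$\sum_S[\widetilde P_jx,b]_S=(\bar x,b)+q_T(x)(\nu_T+b_T,b).$$
Now (3.3), (3.6), and (3.7) give $a_j(b)=a_j(\widetilde P_jx,b)\lesssim\theta_T^{1/2}[x]_T[b]_j$. Since $[b]_j^2\le2a_j(b)$, the claim follows.

It remains to prove $\|b\|_{j,+}^2\lesssim a_j(b)$. For $d=3$ this holds because $T$ is a patch. For $d=2$, let $b_1,b_2,b_3$ be the fluxes out of the central child. Whether that child is thin or thick, Lemmas 3.1 and 3.2 give
$$a_j(b)\simeq\alpha_0(b_1+b_2+b_3)^2+\sum_{i=1}^3\alpha_ib_i^2\qquad\text{on }B_T,$$
with weights $\alpha_i\ge0$. By cancelling entries of opposite sign, write $b$ as a sum of at most three vectors whose entries agree in sign with those of $b$. Each vector has either two opposite entries, or one entry with the sign of $b_1+b_2+b_3$. The right-hand side above is no larger for any of these vectors than for $b$. Each lies in a vertex patch, because any two interior edges share a vertex. Summing over $T$ completes the proof. ∎

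### 3.3. A packing estimate

Call $T\in\mathcal T_j$ *active* if $T$ or one of its face neighbors contains a thin element of level $j$, $j+1$, or $j+2$.

**Lemma 3.4.** *For every element $Q$, summing over all levels,*
$$\sum_{T\subset Q,\ T\text{ active}}\theta_T|T|\lesssim|Q|.$$

*Proof.* Let $\vartheta_T=\min\{\theta_T,\theta_0\}$. Let $\delta_T$ be $\vartheta_T$ minus the mean of $\vartheta$ over the children of $T$, with $\delta_T=\vartheta_T$ on level $L$. By (3.6), $\delta_T\ge0$ always, and $\delta_T\ge\theta_T/2$ for thin $T$. Telescoping gives $\sum_{T\subset Q}\delta_T|T|=\vartheta_Q|Q|$. This bounds the contribution of the thin elements.

Call $S$ a *switch* if it lies on level $0$, or if exactly one of $S$ and its parent $S'$ is thin. In the second case, $\delta_S+\delta_{S'}\gtrsim1$. Indeed, for thin $S$ we have $\delta_S\ge\theta_S/2$ and $\delta_{S'}\ge2^{-d}(\theta_0-\theta_S)$. For thick $S$ we have $\delta_{S'}\ge\bar\theta_{S'}\ge2^{-d}\theta_0$. Consequently
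$$\sum_{S\subset Q,\ S\text{ a switch}}|S|\lesssim|Q|. \tag{3.8}$$

We claim that each thick active $T\in\mathcal T_j$ lies within $Ch_j$ of the boundary of a switch of level at most $j+2$. Let $T'\in\mathcal T_j$ contain a thin element that makes $T$ active. If $T'$ is thick, it contains a switch of level $j+1$ or $j+2$. If $T'$ is thin, consider the smallest switch containing $T$ and the smallest switch containing $T'$. The ancestors of $T$ up to the first are thick, and those of $T'$ up to the second are thin. The finer of the two switches, or either one if their levels agree, therefore contains only one of $T,T'$. Its boundary contains their common face. This proves the claim.

For a switch $S$ of level $l$, the elements of level $j\ge l-2$ within $Ch_j$ of $\partial S$ have volume $\lesssim2^{l-j}|S|$. Their volume summed over $j$ is thus $\lesssim|S|$. The relevant switches that are no coarser than $Q$ lie in boundedly many elements on the level of $Q$, so (3.8) bounds their contribution. If $S$ is coarser than $Q$, then $\partial S$ misses the interior of $Q$, and $T$ lies within $Ch_j$ of $\partial Q$. Such elements also have total volume $\lesssim|Q|$. ∎

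## 4. Jump-independent V-cycle Convergence

For $x\in X_j$, write $q(x)=(q_T(x))_{T\in\mathcal T_j}$. For a vector $q$ indexed by $\mathcal T_j$, let $|q|$ be its Euclidean norm, and put
$$|q|_\rho^2=\sum_T\rho_Tq_T^2,\qquad D_j(q)=\sum_{\{S,T\}\text{ linked}}\frac{(\rho_Sq_S-\rho_Tq_T)^2}{\rho_S+\rho_T}\lesssim|q|_\rho^2.$$
The form $D_j$ measures differences between the potentials $\rho_Tq_T$ of nearby elements. These differences enter the term $\|u_j\|_{j,-}$ of (2.3), so they must be square summable over the levels.

### 4.1. Transport of the divergence

**Lemma 4.1.** *For each $u\in X_L$ there are $y_j\in X_j$ with $\operatorname{div}y_L=\operatorname{div}u$, and splittings $y_j-\widetilde P_jy_{j-1}=\sum_\omega v_{j,\omega}$ with $v_{j,\omega}\in X_j(\omega)$, such that*
$$[y_0]_0^2+\sum_{j=1}^L\Big(\sum_\omega[v_{j,\omega}]_j^2+D_j(q(y_j))\Big)\lesssim a(u). \tag{4.1}$$
*Moreover, with $y_{-1}=0$,*
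$$\Big\|\sum_{j=0}^L|y_j-y_{j-1}|\Big\|\lesssim\|u\|. \tag{4.2}$$

*Proof.* **Step 1: paths.** Regard the fluxes $f_F$ of $u$ as a flow on the face-adjacency graph of $\mathcal T_L$. Flow decomposition [7] gives simple directed paths $\gamma$ with weights $w_\gamma>0$ such that $\sum_{\gamma\ni F}w_\gamma\le|f_F|$ for each face. The paths starting at $T$ have total weight $q_T(u)^+$, and those ending at $T$ have total weight $q_T(u)^-$.

Let $k(\gamma)$ be the smallest $k\ge0$ such that $\gamma$ crosses at least $2^{L-k}$ faces. Then $k(\gamma)\le L$. If $k(\gamma)\ge1$, the ends of $\gamma$ are at distance $\lesssim h_{k(\gamma)}$.

**Step 2: moving the ends.** Let $\mathbf e_T$ be the coordinate vectors. Fix $\varepsilon\simeq1$ such that no element is linked to more than $1/\varepsilon$ others. For $j\ge1$ define
$$J_jm=m-\varepsilon\sum_{\{S,T\}\text{ linked}}\frac{\rho_Sm_S-\rho_Tm_T}{\rho_S+\rho_T}(\mathbf e_S-\mathbf e_T).$$
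This matrix is nonnegative and preserves sums. The vector $t=m-J_jm$ satisfies $\sum_T\rho_Tm_Tt_T=\varepsilon D_j(m)$, and $|t|_\rho^2\le\varepsilon D_j(m)$ by the Cauchy–Schwarz inequality. Hence
$$|J_jm|_\rho^2\le|m|_\rho^2-\varepsilon D_j(m). \tag{4.3}$$

Let $U$ sum a vector over siblings, and let $\Lambda$ distribute parent values with the weights in (3.2). Then $\Lambda U$ is an orthogonal projection for $|\cdot|_\rho$, and $|\Lambda q|_\rho^2=\sum_T\rho_T^\parallel q_T^2$. For $m$ on level $j$, (3.4) gives
$$|Um|_\rho^2\le|m|_\rho^2-|(I-\Lambda U)m|_\rho^2+C_1\sigma_{j-1}|Um|^2. \tag{4.4}$$
In particular, $|Um|_\rho\lesssim|m|_\rho$.

Let $m_L^{\gamma,+}$ and $m_L^{\gamma,-}$ place the mass $w_\gamma$ at the first and last element of $\gamma$, respectively. Recursively, set
$$m_{j-1}^{\gamma,\pm}=\begin{cases}UJ_jm_j^{\gamma,\pm},&j>k(\gamma),\\ Um_j^{\gamma,\pm},&j\le k(\gamma).\end{cases}$$
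Each $J_j$ moves mass a distance $\lesssim h_j$. Thus every element in the support of $m_j^{\gamma,\pm}$ has distance $\lesssim\min\{h_j,h_{k(\gamma)}\}$ from the corresponding end of $\gamma$. Disjoint closed elements of $\mathcal T_j$ are at distance $\gtrsim h_j$. We can therefore fix an integer $1\le k_0\lesssim1$ with the following property:

(∗) If $k(\gamma)=j+k_0$, then every element in the support of $m_j^{\gamma,+}$ shares a vertex with every element in the support of $m_j^{\gamma,-}$.

**Step 3: a bound for the local mass.** Let $g_j(F)$ be the total weight of the paths with $k(\gamma)\le j$ for which $F$ is the $i$th face from the start, where $2^{L-j-1}<i\le2^{L-j}$. Add to it the analogous weight counted from the end. These ranges of $i$ are disjoint, so $\sum_jg_j(F)\le2|f_F|$. Define $G_j=h_L^{1-d}\sum_{F\subset\partial T}g_j(F)$ on each $T\in\mathcal T_L$, and $G_j=0$ outside $\Omega$. Then $\|\sum_jG_j\|\lesssim\|u\|$.

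A path with $k(\gamma)\le j$ contributes $\gtrsim h_jw_\gamma$ to the integral of $G_j$ within distance $Ch_j$ of each of its ends. Fix $C_2\lesssim1$ large enough for the two applications below. Let $M_j(\xi)$ be the mean of $G_j$ on the ball of radius $C_3h_j$ about $\xi$, where $C_3$ is sufficiently large compared with $C_2$. Then
$$h_j^{1-d}\sum\{w_\gamma:\ k(\gamma)\le j,\ \gamma\text{ has an end within }C_2h_j\text{ of }\xi\}\lesssim M_j(\xi). \tag{4.5}$$
Averaging over balls of fixed radius is self-adjoint and is dominated by the Hardy–Littlewood maximal operator $\mathcal M$. Hence $(\sum_jM_j,g)\le(\sum_jG_j,\mathcal Mg)$ for every $g\in L^2$. Since $M_j\ge0$, we obtain
$$\sum_j\|M_j\|^2\le\Big\|\sum_jM_j\Big\|^2\lesssim\|u\|^2. \tag{4.6}$$

**Step 4: the energy balance.** Fix a sign and omit it from the notation. Put
$$m_j=\sum_{k(\gamma)\le j}m_j^\gamma,\qquad d_{k,j}=\sum_{k(\gamma)=k}m_j^\gamma,\qquad m_j'=m_j-d_{j,j}.$$
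Then $m_{j-1}=UJ_jm_j'$. All these vectors are nonnegative, so $|m_j'|_\rho^2+|d_{j,j}|_\rho^2\le|m_j|_\rho^2$. Together with (4.3) and (4.4), this gives
$$|d_{j,j}|_\rho^2+\varepsilon D_j(m_j')+|(I-\Lambda U)J_jm_j'|_\rho^2\le|m_j|_\rho^2-|m_{j-1}|_\rho^2+C_1\sigma_{j-1}|m_{j-1}|^2.$$
By (4.5), $\sigma_j|m_j|^2\lesssim\|M_j\|^2$. Also $|m_L|_\rho^2\le|q(u)|_\rho^2\lesssim a(u)$. Summing over $j$, and using (4.6) and $d_{0,0}=m_0$, we find
$$\sum_{j=0}^L|d_{j,j}|_\rho^2+\sum_{j=1}^L\Big(D_j(m_j')+|(I-\Lambda U)J_jm_j'|_\rho^2\Big)\lesssim a(u). \tag{4.7}$$
Furthermore, since $d_{k,j}=U^{k-j}d_{k,k}$,
$$|d_{k,j}|_\rho\lesssim|d_{k,k}|_\rho\qquad\text{for }j\le k\le\min\{j+k_0,L\}. \tag{4.8}$$

**Step 5: the fields.** Define
$$q^j=\sum_{k(\gamma)\le j+k_0}\big(m_j^{\gamma,+}-m_j^{\gamma,-}\big).$$
Each $q^j$ has sum zero, and $q^L=q(u)$. By (4.7) and (4.8), $|q^0|_\rho^2+\sum_{j\ge1}D_j(q^j)\lesssim a(u)$. The definitions give
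$$q^j-\Lambda q^{j-1}=\sum_\pm\pm\Big[(I-J_j)m_j'^{\,\pm}+(I-\Lambda U)\Big(J_jm_j'^{\,\pm}+\sum_{k=j}^{j+k_0-1}d_{k,j}^\pm\Big)\Big]+\big(d^+_{j+k_0,j}-d^-_{j+k_0,j}\big).$$
We write each term as $\sum\tau_{ST}(\mathbf e_S-\mathbf e_T)$ over linked pairs, and call $\sum(\rho_S+\rho_T)\tau_{ST}^2$ its cost.

- For $(I-J_j)m_j'$, the definition of $J_j$ gives such a representation, with cost $\varepsilon^2D_j(m_j')$.
- A vector $g$ in the range of $I-\Lambda U$ sums to zero on each set of siblings. On each such set where $g\neq0$, take $\tau_{ST}=g_S^+g_T^-/\sum_{S'}g_{S'}^+$. This nonnegative matrix has row sums $g^+$ and column sums $g^-$, so the total cost is at most $|g|_\rho^2$.
- For the last term, take $\tau_{ST}=\sum_{k(\gamma)=j+k_0}w_\gamma^{-1}(m_j^{\gamma,+})_S(m_j^{\gamma,-})_T$. By (∗), only linked or equal pairs occur. The row and column sums are $d^\pm_{j+k_0,j}$, so the cost is at most $\sum_\pm|d^\pm_{j+k_0,j}|_\rho^2$.

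By (4.7) and (4.8), the costs summed over all levels are $\lesssim a(u)$.

For linked $S,T$, choose a field $w_{ST}$ supported in a common patch, with $q(w_{ST})=\mathbf e_S-\mathbf e_T$ and $|w_{ST}|\lesssim h_j^{1-d}$. Then $[w_{ST}]_j^2\lesssim\rho_S+\rho_T$. Choose $y_0\in X_0$ with $q(y_0)=q^0$ and $|y_0|\lesssim|q^0|$. Using all the coefficients $\tau_{ST}$ of level $j$, set
$$y_j=\widetilde P_jy_{j-1}+\sum\tau_{ST}w_{ST}.$$
Then $q(y_j)=q^j$, and (4.1) follows.

Each $|\tau_{ST}|$ and each $|q_T^{j-1}|$ is bounded by a constant times the nearby level-$j$ mass of the paths with $k(\gamma)\le j+k_0$. Therefore (4.5) gives $|y_j-y_{j-1}|\lesssim M_{\min\{j+k_0,L\}}$ pointwise. This also holds for $j=0$, since $\operatorname{diam}\Omega\lesssim h_0$. Now (4.6) proves (4.2). ∎

### 4.2. The divergence-free part

For $x\in X_j$, let $x_\omega$ be its mean on $\omega$, and put
$$O_j(x)=\sum_\omega\|x-x_\omega\|_\omega^2,\qquad\Theta_j(x)=\sum_{T\in\mathcal T_j\text{ active}}\theta_T[x]_T^2.$$

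**Lemma 4.2.** *For each $u\in X_L$ there are $x_j\in X_j$ with $x_L=u$, and splittings $x_j-\widetilde P_jx_{j-1}=\sum_\omega v_{j,\omega}$ with $v_{j,\omega}\in X_j(\omega)$, such that*
$$[x_0]_0^2+\sum_{j=0}^L\Theta_j(x_j)+\sum_{j=1}^L\Big(\sum_\omega[v_{j,\omega}]_j^2+D_j(q(x_j))+O_j(x_j)\Big)\lesssim a(u).$$

*Proof.* Take $y_j$ from Lemma 4.1. The field $z=u-y_L$ is divergence-free, and $\|z\|\lesssim\|u\|$ by (4.2). Decompose it as in (2.6), and set $x_j=y_j+\sum_{k\le j}\operatorname{curl}\psi_k$.

The map $\widetilde P_j$ fixes divergence-free fields. Expanding $\psi_j$ in its local basis splits $\operatorname{curl}\psi_j$ into divergence-free patch fields whose squared norms sum to $\lesssim h_j^{-2}\|\psi_j\|^2$. Since $q(x_j)=q(y_j)$, only $O_j$ and $\Theta_j$ remain to be estimated.

Put $\zeta_k=x_k-x_{k-1}\in X_k$, with $x_{-1}=0$. By (2.6) and (4.2), $\sum_k\|\zeta_k\|^2\lesssim\|u\|^2$. For $k\le j$,
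$$O_j(\zeta_k)+\sigma_j\sum_{T\in\mathcal T_j}q_T(\zeta_k)^2\lesssim2^{k-j}\|\zeta_k\|^2.$$
For the second term, and for patches inside one element of $\mathcal T_k$, this is an inverse estimate. The other patches cover a fraction $\lesssim2^{k-j}$ of each element of $\mathcal T_k$. Young's convolution inequality now gives $\sum_j\big(O_j(x_j)+\sigma_j|q(x_j)|^2\big)\lesssim\|u\|^2$.

Finally, $\theta_T[x_j]_T^2\lesssim\theta_T\|Q_jx_j\|_T^2+\sigma_jq_T(x_j)^2$. With $g=|z|+\sum_k|y_k-y_{k-1}|$, we have
$$|Q_jx_j|\le Q_jg+\sum_{k>j}|Q_j\operatorname{curl}\psi_k|.$$
The first term contributes $\lesssim\|g\|^2\lesssim\|u\|^2$ to $\sum_j\Theta_j(x_j)$, by Lemma 3.4, (2.7), and (4.2). The second contributes $\lesssim\|z\|^2$, by (2.5), (2.6), and Young's inequality. ∎

### 4.3. The convergence theorem

**Theorem 4.3.** *In the setting of Section 2.1, consider either (2.1) with $d=2$ or (2.2) with $d\in\{2,3\}$. The V(1,1)-cycle of Section 2.2 satisfies*
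$$\|E_V\|_a\le1-\frac1C,$$
*where $C$ depends only on $\Omega$ and $\mathcal T_0$. In particular, $C$ is independent of $L$, of $\beta_0$, and of the values of $\mu$ on the elements of $\mathcal T_L$.*

*Proof.* Lemma 4.2 gives no control of $\theta_T[x_j]_T^2$ on inactive elements, so we cut the fields off there. Call an element *solid* if it is thick and has no thin child. Let $K_j:X_j\to X_j$ set to zero the flux through each face between two solid elements. We use three facts.

1. $K_j$ preserves each $X_j(\omega)$ and does not change a field on an element that is not solid. Moreover, $\|K_jx\|_T\lesssim\|x\|_T$, and hence $[K_jx]_T\lesssim[x]_T$.
2. $K_jx$ vanishes on inactive elements, since such an element and its face neighbors are solid.
3. If $v\in X_j$ has flux only through faces between two thick elements, then $\|v\|_{j,+}\lesssim\|v\|$. This follows by splitting $v$ into its face basis functions.

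Take $x_j$ from Lemma 4.2 and put $u_j=K_jx_j$. We verify (2.3). Its first two terms are bounded by facts 3 and 1.

*The increments.* Write
$$u_j-P_ju_{j-1}=K_j(x_j-\widetilde P_jx_{j-1})+(\widetilde P_j-P_j)u_{j-1}+c_j,$$
where
$$c_j=(K_j\widetilde P_j-\widetilde P_jK_{j-1})x_{j-1}=(K_j-I)\widetilde P_jx_{j-1}+\widetilde P_j(I-K_{j-1})x_{j-1}.$$
By fact 1, the first term has squared $\|\cdot\|_{j,+}$ norm $\lesssim\sum_\omega[v_{j,\omega}]_j^2$. By Lemma 3.3 and facts 1 and 2, the second has squared norm $\lesssim\Theta_{j-1}(x_{j-1})$.

Children of solid elements are thick, so the second formula for $c_j$ shows that fact 3 applies to it. Let $T\in\mathcal T_{j-1}$. If $T$ is inactive, then $T$, its face neighbors, and all their children are solid. Both terms in the first formula then vanish on $T$. If $T$ has no thick child, both cutoffs act as the identity on $T$, and again $c_j=0$ there. Every remaining $T$ is active and has $\theta_T\gtrsim1$, by (3.6). Since $\|c_j\|_T\lesssim\|x_{j-1}\|_T$, we obtain $\|c_j\|_{j,+}^2\lesssim\Theta_{j-1}(x_{j-1})$.

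*The residuals.* We show that every $x\in X_j$ satisfies
$$\|K_jx\|_{j,-}^2\lesssim\Theta_j(x)+O_j(x)+D_j(q(x)). \tag{4.9}$$
Fix a patch $\omega$, write $p_T=\rho_Tq_T(x)$, and put
$$N_\omega^2=\sum_{T\subset\omega\text{ active}}\theta_T[x]_T^2+\|x-x_\omega\|_\omega^2+\sum_{S,T\subset\omega}\frac{(p_S-p_T)^2}{\rho_S+\rho_T}.$$
By finite overlap, it suffices to prove $|a_j(K_jx,w)|\lesssim N_\omega\,a_j(w)^{1/2}$ for $w\in X_j(\omega)$.

Suppose first that all elements of $\omega$ are thin. Then $K_jx=x$ on $\omega$, and $[w]_j^2\le2a_j(w)$. Let $S\subset\omega$ have the smallest resistance. Since $\sum_Tq_T(w)=0$,
$$\sum_{T\subset\omega}[x,w]_T=(x-x_\omega,w)+(x_\omega,w)+\sum_{T\subset\omega}(p_T-p_S)q_T(w).$$
Each term is $\lesssim N_\omega[w]_j$ in absolute value. For the second use (3.7), and for the third use $\rho_S+\rho_T\le2\rho_T$. By (3.3), replacing the left-hand side by $a_j(x,w)$ causes an error of the same size.

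Suppose next that $\omega$ contains a thick element. We show that $[K_jx]_T\lesssim N_\omega$ for every $T\subset\omega$, after which the Cauchy–Schwarz inequality for $E_T$ finishes the estimate. For thick $T$, this follows from facts 1 and 2. Now let $T$ be thin. Since $\omega$ is connected through faces, it contains a thick $S$ with a thin face neighbor. This $S$ is active, so $[x]_S\lesssim N_\omega$. Using $\rho_T\ge\rho_S$, we have
$$\|x\|_T\lesssim\|x\|_S+\|x-x_\omega\|_\omega,\qquad\rho_Tq_T(x)^2=\frac{p_T^2}{\rho_T}\le\frac{4(p_T-p_S)^2}{\rho_S+\rho_T}+2[x]_S^2.$$
This proves (4.9).

Lemma 4.2 now gives (2.3), and Lemma 2.1 completes the proof. ∎

**Corollary 4.4.** *For the problems in Theorem 4.3, the setup takes $O(n)$ arithmetic operations. A relative energy error $\epsilon\le1/2$ is reached in $O(n\log(1/\epsilon))$ operations. Both bounds are uniform in $\mu$ and $\beta_0$.*

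*Proof.* Each $a_j$ couples only faces of a common element of $\mathcal T_j$. All interpolation and smoothing blocks have bounded size, and $\sum_j\dim X_j\lesssim n$. ∎

**Remark 4.5.** The boundary patches are necessary. Let $d=2$ and $L=1$, and let $T\in\mathcal T_0$ have an edge on $\partial\Omega$. The two children $S_1,S_2$ along this edge meet only at its midpoint. In (2.2), take $\mu=t$ on $S_1\cup S_2$ and $\mu=t^2$ elsewhere, with $t\ge1$. Let $w\in B_T$ satisfy $q(w)=\mathbf e_{S_1}-\mathbf e_{S_2}$. Then $a(w)\simeq t$, and $w$ is $a$-orthogonal to the range of $P_1$.

Let $v$ be a multiple of one basis function, or lie in the patch of an interior vertex. Its support contains at most one $S_i$. Since $q(v)$ sums to zero, $|q_{S_i}(v)|\lesssim t^{-1}a(v)^{1/2}$, and thus $|a(w,v)|\lesssim a(v)^{1/2}$. A cycle without boundary patches therefore changes $w$ by $O(1)$ in the energy norm. Its contraction factor tends to $1$ as $t\to\infty$.

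## 5. Sparsity in Three Dimensions

We return to (2.1) with $d=3$. Let $A$ be its $n\times n$ edge element matrix on $\mathcal T_L$, and write $h=h_L$. We call $\mathcal T_{L-1}$ the coarse mesh. For an edge vector $w$ and an oriented edge path $\pi$, let $w(\pi)$ be the signed sum of $w$ along $\pi$. The refinement-based coarse variables are $(Rw)_e=w(e)/\sqrt2$, where $e$ runs over the interior coarse edges.

**Theorem 5.1.** *For every sufficiently large $L$ there is a union $\Omega_L$ of elements of $\mathcal T_L$ with the following property. Let $\beta_0>0$ and $0<\mu_{\min}\le1$. Put $\mu=\mu_{\min}$ on $\Omega_L$ and $\mu=1$ elsewhere. If $RP=I$ and $\|PR\|_A^2\le\eta$, then*
$$\operatorname{nnz}(P)\gtrsim n\,\min\Big\{n,\ \big(\eta\,(\mu_{\min}+\beta_0h^2)\big)^{-1/2}\Big\}.$$

*Proof.* **Step 1: two long paths.** Let $H$ be the largest diameter of a coarse element, and put $s=10H$. Fix an axis-parallel cube with closure in $\Omega$. Let $\Gamma:[0,Ns]\to\Omega$ be a self-avoiding path in the lattice $s\mathbb Z^3$ that visits every lattice point of the cube, parametrized by arclength. Then $N\simeq n$. The translate $\Gamma'=\Gamma+\frac s2(1,1,1)$ has distance at least $5H$ from $\Gamma$.

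Consider the subgraph of the coarse edge graph induced by the vertices of the elements that meet $\Gamma$. To each of its vertices $v$, assign a parameter $t(v)$ such that $v$ and $\Gamma(t(v))$ lie in a common element. Arrange that the values $0$ and $Ns$ occur. Let $\alpha$ be a shortest path in this subgraph from a vertex with $t=0$ to one with $t=Ns$. It is an induced path: no coarse edge joins two nonconsecutive vertices of $\alpha$.

Parameters of adjacent vertices differ by at most $6H$. Let $v_i$ be the first vertex of $\alpha$ with $t\ge is$, for $0\le i\le N$. These vertices are distinct, occur in order, and lie within $7H$ of $\Gamma(is)$. By minimality, the segment $\alpha_i$ from $v_i$ to $v_{i+1}$ has $O(1)$ edges. Construct $\alpha'$, $v_i'$, and $\alpha_i'$ from $\Gamma'$ in the same way. The paths $\alpha$ and $\alpha'$ are disjoint, and no coarse edge joins them.

**Step 2: the coefficient.** Call a coarse vertex *soft* if it lies on neither path. Let $\Omega_L$ be the union of the fine elements that contain a soft vertex. The fine link of an interior coarse vertex is a triangulated sphere containing no coarse vertices.

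Join $v_i$ to $v_i'$ by a fine path $\pi_i$ with $O(1)$ edges. Detours through links allow us to avoid all soft vertices. Each fine edge belongs to $O(1)$ of these paths. Put $\gamma_i=\pi_i+\alpha_i'-\pi_{i+1}-\alpha_i$. We claim that every edge vector $w$ satisfies
$$\sum_iw(\gamma_i)^2\lesssim h\,\|w\|_A^2. \tag{5.1}$$

The cycle $\gamma_i$ lies in a ball of radius $O(h)$ inside $\Omega$. It therefore bounds a chain of nearby fine faces. The part of this chain containing a soft vertex $v$ is a cone over a $1$-chain in the link of $v$. That $1$-chain is closed, since $\gamma_i$ avoids $v$. Because the link is a sphere, we can replace the cone by a chain in the link with the same boundary. Doing so at every soft vertex, we find that $\gamma_i$ bounds a chain of $O(1)$ nearby faces with no soft vertex. Its coefficients can be taken to be $O(1)$, as only finitely many combinatorial configurations occur.

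Each such face $F$ belongs to an element $T$ on which $\mu=1$. If $F$ contains a coarse vertex, take a corner child at that vertex. Otherwise, take an inner child. Stokes' theorem gives $w(\partial F)^2\lesssim h\|\operatorname{curl}w\|_T^2$, and finite overlap proves (5.1).

**Step 3: a test field.** Let $1\le m\le N/4$ and $m\le i<N-m$. Let $e_k$ denote the first coarse edge of $\alpha_k$. Let $\varphi$ equal $1$ at the coarse vertices of $\alpha$ between $e_i$ and $e_{i+m}$, and $0$ at all other fine vertices.

The discrete gradient of $\varphi$ has circulation $1$ on $e_i$ and $-1$ on $e_{i+m}$. Every other coarse edge with nonzero circulation ends at a soft vertex, by Step 1. Cancel that circulation by changing the value on the half-edge at the soft vertex. The resulting field $u$ has $O(m)$ nonzero entries, all of size $1$, and its curl is supported in $\Omega_L$. With $\delta=\mu_{\min}+\beta_0h^2$, it follows that $h\|u\|_A^2\lesssim m\delta$.

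The field $w=PRu$ is a combination of the two columns of $P$ indexed by $e_i$ and $e_{i+m}$. Since $Rw=Ru$, it has the same coarse circulations as $u$. By stability and (5.1),
$$\sum_{|k-i|<m}|w(\gamma_k)|\lesssim m(\eta\delta)^{1/2}.$$
There is thus a constant $c>0$ such that this sum is at most $1/2$ whenever $m\le c(\eta\delta)^{-1/2}$.

**Step 4: counting.** For such $m$ and for $1\le r\le m$,
$$w(\pi_{i+1-r})-w(\pi_{i+r})=\sum_{|k-i|<r}\big(w(\gamma_k)+w(\alpha_k)-w(\alpha_k')\big)\ge\frac12.$$
Hence at least $m$ of the paths $\pi_k$ carry a nonzero entry of $w$. The two columns therefore contain $\gtrsim m$ nonzeros. There are at least $N/2$ admissible indices $i$, and each column is used at most twice. Consequently $\operatorname{nnz}(P)\gtrsim nm$.

Take the largest admissible $m$. If no integer $m\ge1$ is admissible, the assertion follows because $RP=I$ forces all $\simeq n$ columns of $P$ to be nonzero. ∎

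**Corollary 5.2.** *In Theorem 5.1, fix $\eta$. If $\beta_0$ is fixed and $\mu_{\min}\le h^2$, then $\operatorname{nnz}(P)=\Omega(n^{4/3})$. If $\mu_{\min}+\beta_0h^2=O(n^{-2})$, then $\operatorname{nnz}(P)=\Omega(n^2)$. The same conclusions hold if $\|PR\|_A^2\le\eta$ is replaced by a bound on the generalized AMG measure,*
$$K(PR)=\sup_{e\ne0}\frac{\|(I-PR)e\|_{\widetilde M}^2}{\|e\|_A^2}\le\eta,$$
*where $\widetilde M=M(M+M^T-A)^{-1}M^T$ and $M$ is any smoother with $M+M^T-A$ positive definite.*

*Proof.* The first two statements follow from $n\simeq h^{-3}$. For the last, $\widetilde M\succeq A$ gives $K(PR)\ge\|I-PR\|_A^2$. This equals $\|PR\|_A^2$, because $PR$ is a nontrivial projection. ∎

## 6. Conclusions

In two dimensions, refinement-based harmonic interpolation with relaxation on all vertex patches is a linear-cost solver for every positive elementwise curl–curl coefficient. One pre- and one post-smoothing step in a V-cycle suffice. The same holds for $H(\mathrm{div})$ in three dimensions after adding the coarse-element blocks. The proof uses no bound on the commuting defect, which agrees with the observation in [17] that this defect does not predict convergence.

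For $H(\mathrm{curl})$ in three dimensions, the density reported in [17] cannot be removed for all coefficients while keeping the same $R$, the normalization $RP=I$, and uniform energy stability. Theorem 5.1 does not exclude methods that give up one of these three requirements. Our results also do not cover the fully algebraic coarsening of [17], variable mass coefficients, or locally refined meshes.
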